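# Minimax Rates for Learning the Volunteer Measure in the Emergency Response Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the emergency response problem, the intensity measure of a Poisson process of volunteers is chosen to minimize the probability that the next cardiac arrest is fatal. In practice the incident distribution is known only through $n$ past incidents. We ask how fast the resulting optimality gap can decay, and whether the answer depends on the norm that models travel. Nothing is assumed about the incident distribution. For every norm, sample-average approximation has expected gap $O(n^{-2/3})$, in contrast with the minimax order $n^{-1/2}$ of $k$-means. For Euclidean travel the gap is $O(n^{-1}\log^2 n)$ even though the problem is infinite-dimensional, and no method beats order $n^{-1}$. For Manhattan travel the gap is $O(n^{-4/5})$, and this is the exact minimax order for exponential and logistic survival curves in a sufficiently large city. Thus the $L_1$ norm, which makes the sampled problem finite-dimensional, makes the problem polynomially harder statistically.

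## 1. INTRODUCTION.

Community first responder systems alert volunteers who happen to be near an out-of-hospital cardiac arrest. Van den Berg et al. [16] model the volunteers as a spatial Poisson process and optimize its intensity over finitely many area units. Yu, Henderson and Pasupathy [18] remove the discretization and solve the resulting convex problem over measures by a Frank-Wolfe method. They also show that Manhattan travel has a computational advantage over Euclidean travel: with $n$ demand points, the optimal measure lives on a grid of at most $n^2$ points. For general demand, they suggest drawing a sample and working on its grid.

That suggestion raises a statistical question, as does any use of historical incidents. *How much survival probability is lost by optimizing the volunteer measure for a sample, and does the loss depend on the norm?* One might expect the norm to affect only constants, since the two distances agree within a factor $\sqrt2$. We show that it changes the exponent, in favor of Euclidean travel.

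### 1.1. Problem Setup

Let the city be $\mathcal S=[0,D]^2$. Travel time is measured by a norm $\|\cdot\|$ with closed balls $B(y,t)$, and $R$ is the diameter of $\mathcal S$ in this norm. The death probability $\beta:[0,\infty)\to[0,1]$ is continuous, strictly increasing and concave. Its right derivative $\beta'$ is assumed finite at $0$.

Let $\mathcal M$ be the set of non-negative Borel measures on $\mathcal S$ of mass $b>0$. For an incident distribution $\eta$ on $\mathcal S$, the objective of [18] is
$$J_\eta(\mu)=\int_{\mathcal S}\ell_\mu(y)\,\eta(dy),\qquad \ell_\mu(y)=\int_0^\infty e^{-\mu(B(y,t))}\,d\beta(t),\qquad \mu\in\mathcal M .$$
It is convex and weakly continuous on the weakly compact set $\mathcal M$, so it has a minimizer. The *optimality gap* of $\mu$ is $\mathcal E_\eta(\mu)=J_\eta(\mu)-\min_{\mathcal M}J_\eta$.

Let $Y_1,\dots,Y_n$ be independent with law $\eta$, where $n\ge2$, and let $\eta_n$ be their empirical distribution. Given a tolerance $\varepsilon\ge0$, a *sample-average solution* is any measurable $\hat\mu_n\in\mathcal M$ with
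$$J_{\eta_n}(\hat\mu_n)\le\min_{\mathcal M}J_{\eta_n}+\varepsilon .$$
For example, $k$ Frank-Wolfe iterations with globally solved subproblems give $\varepsilon=O(1/k)$ [17, 18]. Our benchmark is the *minimax gap*
$$\mathcal E_n^*=\inf_{\hat\mu}\ \sup_\eta\ \mathbb E\,\mathcal E_\eta\big(\hat\mu(Y_1,\dots,Y_n)\big).$$
The infimum is over all $\mathcal M$-valued procedures, and the supremum is over all distributions on $\mathcal S$.

Positive constants $c,C$ may depend on $b,\beta,D$ and the norm. They never depend on $n$, $\varepsilon$ or $\eta$.

### 1.2. Summary and Contribution

(a) For every norm, sample-average solutions have expected gap $O(\varepsilon+n^{-2/3})$, with a constant that grows polynomially in $b$ (Theorem 1).

(b) For Euclidean travel the expected gap is $O(\varepsilon+n^{-1}\log^2n)$, and
$$c\,n^{-1}\le\mathcal E_n^*\le C\,n^{-1}\log^2n$$
(Theorems 3 and 5). No density, margin condition or uniqueness of the optimum is required.

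(c) For every polygonal norm the expected gap is $O(\varepsilon+n^{-4/5})$ (Theorem 4). For Manhattan travel,
$$c\,n^{-4/5}\le\mathcal E_n^*\le C\,n^{-4/5}$$
for all $b>0$ and all sufficiently large $D$ (Theorem 6). The lower bound uses a condition on $\beta$ that holds for exponential survival and for the logistic curve used in [18].

(d) The upper bounds in (b) and (c) come from one principle (Theorem 2). Every factorization of the Brownian covariance $\min(\tau,\tau')$ splits the problem into simpler ones, and the factorization can be chosen to suit the norm.

In terms of data, a gap of $\delta$ requires about $\delta^{-1}$ incidents for Euclidean travel and $\delta^{-5/4}$ for Manhattan travel, in the worst case.

### 1.3. Paper Organization

Section 2 discusses earlier work, and Section 3 collects empirical process tools. Section 4 studies the curvature of the objective and proves the factorization principle. Sections 5 and 6 apply it to Euclidean and polygonal travel. Section 7 proves the lower bounds, using a construction given in the Appendix. Section 8 concludes.

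## 2. Literature on Learning Locations from Samples.

The closest work is [18] and its predecessor [17]. The latter gives iteration complexity bounds and a central limit theorem for a stochastic Frank-Wolfe method that uses increasingly accurate estimates of the influence function. Guarantees based on uniform accuracy of the sampled objective or influence function stop at order $n^{-1/2}$, since that is typically the error at a single measure. We know of no earlier faster rate, and no minimax lower bound, for this problem.

Optimal Poisson intensities and optimal random quantizers for a *known* distribution are studied by Molchanov and Zuyev [13], Graf and Luschgy [7], and recently Pronzato and Zhigljavsky [14]. Learning from samples has mostly been studied for deterministic locations. For $k$-means with fixed $k\ge3$, Bartlett, Linder and Lugosi [5] show that the minimax order is $n^{-1/2}$. Rates near $n^{-1}$ hold under regularity or margin conditions, with constants that depend on the distribution [2, 9]. Our bounds are uniform over all distributions.

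Several ingredients below are borrowed. Deriving variance bounds from convexity is standard [4]. The complexity in Definition 1 is a variant of the offset Rademacher complexity of Liang, Rakhlin and Sridharan [10], and we use contraction in the form of Meir and Zhang [12]. The link between circular means and the Helmholtz equation is classical in tomography [1], as is approximation by plane waves in scattering theory [15]. The exponent $4/5$ is familiar from univariate regression with a derivative of bounded variation [11]. Our lower bounds follow Assouad's hypercube method [3].

## 3. PRELIMINARIES.

### 3.1. Definitions.

We write $\eta u=\int u\,d\eta$, and $|\cdot|$ for the Euclidean norm. A *class* is a set $\mathcal U$ of continuous functions $\mathcal S\to[-1,1]$ that is closed under multiplication by numbers in $[0,1]$. Classes are separable, so the suprema below are measurable. Let $H(\mathcal U,\delta)$ be the logarithm of the $\delta$-covering number of $\mathcal U$ in the supremum norm.

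**Definition 1 (Offset Complexity).** Let $\sigma_1,\dots,\sigma_n$ be independent random signs, independent of the sample, and let $S_nu=n^{-1}\sum_i\sigma_iu(Y_i)$. Set
$$\mathcal C_n(\mathcal U)=\mathbb E\sup_{u\in\mathcal U}\{S_nu-\eta u^2\}\in[0,1].$$

**Definition 2 (Radial Class).** For a continuous $\varphi:[0,R]\to[-1,1]$, the class $\mathcal U[\varphi]$ consists of the functions $y\mapsto\int\varphi(\|x-y\|)\,\nu(dx)$, where $\nu$ is a signed measure on $\mathcal S$ with $|\nu|(\mathcal S)\le1$.

### 3.2. Bounds for the Offset Complexity.

We use two published results.

- *Dudley's bound* [8, Chapter 11]. For a set $\mathcal V$ of functions bounded by $\delta$, we have $\mathbb E\sup_{v\in\mathcal V}S_nv\le Cn^{-1/2}\int_0^\delta H(\mathcal V,t)^{1/2}dt$, with $C$ absolute.
- *Bronshtein's theorem* [6]. The convex functions on $[0,1]^d$ that are bounded by $A$ and $A$-Lipschitz satisfy $H(\cdot,\delta)\le C_d(A/\delta)^{d/2}$.

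The next lemma is standard in substance.

**Lemma 1 (Offset Bounds).** *Let $\mathcal U$ be a class.*

*(a) Let $\Phi(y,\cdot)$ be $K$-Lipschitz on $[-1,1]$ and measurable in $y$, with $\Phi(y,0)=0$. For $0<\theta\le2K$,*
$$\mathbb E\sup_{u\in\mathcal U}\big\{(\eta-\eta_n)\Phi(\cdot,u(\cdot))-\theta\,\eta u^2\big\}\le\frac{4K^2}{\theta}\,\mathcal C_n(\mathcal U).$$

*(b) If every $u\in\mathcal U$ is within uniform distance $\delta$ of a fixed $d$-dimensional linear space, then $\mathcal C_n(\mathcal U)\le d/(2n)+\delta+\delta^2$.*

*(c) If $q\in\{\frac12,1\}$ and $H(\mathcal U,\delta)\le A\delta^{-q}$ for $0<\delta\le1$, then $\mathcal C_n(\mathcal U)\le C(A/n)^{2/(2+q)}$, with $C$ absolute.*

*Proof.* (a) Symmetrization with an independent copy of the sample bounds the left side by
$$2\,\mathbb E\sup_u\big\{S_n\Phi(\cdot,u(\cdot))-\tfrac\theta2\eta u^2\big\}.$$
For any bounded functional $G$ and any $y$, symmetry in $u$ and $v$ gives
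$$\sup_{u,v}\{G(u)+G(v)+\Phi(y,u(y))-\Phi(y,v(y))\}\le\sup_{u,v}\{G(u)+G(v)+Ku(y)-Kv(y)\}.$$
Averaging over one sign at a time, we may therefore replace $\Phi(\cdot,u)$ by $Ku$. Finally, with $v=\theta u/(2K)\in\mathcal U$, we have $KS_nu-\frac\theta2\eta u^2=\frac{2K^2}\theta(S_nv-\eta v^2)$.

(b) If $\|u-v\|_\infty\le\delta$, then
$$S_nu-\eta u^2\le\big(S_nv-\tfrac12\eta v^2\big)+S_n(u-v)+\delta^2.\tag{1}$$
Let $(e_j)$ be an $L^2(\eta)$-orthonormal basis of the linear space. The supremum of the bracket over that space is almost surely $\frac12\sum_j(S_ne_j)^2$, whose mean is at most $d/(2n)$.

(c) Put $\delta=(A/n)^{1/(2+q)}$. We may assume $\delta<1$. Apply (1) with $v=v(u)$ in a minimal $\delta$-net, truncated to $[-1,1]$. Since $\eta\cosh(v/2)\le1+\frac14\eta v^2$,
$$\mathbb E\exp\big\{\tfrac n2\big(S_nv-\tfrac12\eta v^2\big)\big\}\le1 .$$
So the maximum of the bracket over the net has mean at most $2A\delta^{-q}/n=2\delta^2$. The differences $u-v(u)$ have entropy at most $2At^{-q}$ at scales $t\le\delta$. By Dudley's bound they contribute at most $C(A/n)^{1/2}\delta^{1-q/2}=C\delta^2$. ∎

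## 4. CURVATURE OF THE OBJECTIVE.

The first estimate shows that a measure with a small gap has nearly the optimal loss function.

**Lemma 2 (Quadratic Growth).** *If $\mu_0$ is optimal for $\eta$, then $\mathcal E_\eta(\mu)\ge\frac14\eta(\ell_\mu-\ell_{\mu_0})^2$ for all $\mu\in\mathcal M$.*

*Proof.* Write $F=\mu(B(y,t))$ and $F_0=\mu_0(B(y,t))$. By optimality,
$$\mathcal E_\eta(\mu)\ge J_\eta(\mu)+J_\eta(\mu_0)-2J_\eta\Big(\frac{\mu+\mu_0}2\Big)=\iint\big(e^{-F/2}-e^{-F_0/2}\big)^2\,d\beta(t)\,\eta(dy).$$
Now use $|e^{-F}-e^{-F_0}|\le2|e^{-F/2}-e^{-F_0/2}|$, the Cauchy–Schwarz inequality and $\int d\beta\le1$. ∎

This already gives a rate faster than $n^{-1/2}$.

**Theorem 1 (Arbitrary Norms).** *There is an absolute constant $C$ such that, for every norm and every $\eta$,*
$$\mathbb E\,\mathcal E_\eta(\hat\mu_n)\le2\varepsilon+C\Big(\frac{1+b\beta'(0)R}{n}\Big)^{2/3}.$$

*Proof.* Let $X_1,\dots,X_N$ be the points of a Poisson process with intensity $\mu$. Then $\ell_\mu(y)=\mathbb E\beta(\min_i\|X_i-y\|)-\beta(0)$, where an empty minimum is $\infty$. By concavity,
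$$\beta(t)-\beta(0)=\int\min(t,\tau)\,\gamma(d\tau),\qquad 0\le t\le R,$$
for a measure $\gamma$ on $(0,R]$ of mass $\beta'(0)$. For $N\ge1$, put $d_0=\tau$ and $d_i=\|X_i-y\|$. The identity
$$\min_{0\le i\le N}d_i=\sum_id_i-\max_i\sum_{j\ne i}d_j$$
expresses the minimum as a difference of two convex, $N$-Lipschitz functions of $y$, each bounded by $2NR$.

Take expectations and rescale $\mathcal S$ to the unit square. Then $\ell_\mu$ is a difference of two convex functions whose bounds and Lipschitz constants are at most $CA$, where $A=1+b\beta'(0)R$. Fix an optimal $\mu_0$. By Bronshtein's theorem, the class
$$\mathcal U=\{t(\ell_\mu-\ell_{\mu_0}):0\le t\le1,\ \mu\in\mathcal M\}$$
satisfies $H(\mathcal U,\delta)\le CA/\delta$.

For $u=\ell_{\hat\mu_n}-\ell_{\mu_0}$ we have $\eta_nu\le\varepsilon$. Lemma 2 therefore gives
$$\tfrac12\mathcal E_\eta(\hat\mu_n)\le\varepsilon+(\eta-\eta_n)u-\tfrac18\eta u^2 .$$
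Apply Lemma 1(a), and then Lemma 1(c) with $q=1$. ∎

Lemma 2 discards information, because the gap controls the masses of balls radius by radius. To retain this information, fix $\mu_0\in\mathcal M$ and define the convex decreasing functions
$$\psi_y(r)=\int_r^\infty e^{-\mu_0(B(y,t))}\,d\beta(t).$$
For $\nu=\mu-\mu_0$ with $\mu\in\mathcal M$, set
$$L_\nu(y)=-\int\psi_y(\|x-y\|)\,\nu(dx),\qquad N_\nu(y)=\int_0^R\nu(B(y,t))^2\,dt .$$
Define also the *potential* $P(x)=\int\psi_y(\|x-y\|)\,\eta(dy)$. The influence function of [18] at $\mu_0$ is $\int P\,d\mu_0-bP$.

**Lemma 3 (Second-Order Expansion).** *Let $\kappa=\frac12e^{-b}\beta'(R)$ and $\bar\kappa=\frac12\beta'(0)$. Then*
$$L_\nu+\kappa N_\nu\le\ell_\mu-\ell_{\mu_0}\le L_\nu+\bar\kappa N_\nu.\tag{2}$$
*The measure $\mu_0$ is optimal for $\eta$ if and only if $\eta L_{\mu-\mu_0}\ge0$ for all $\mu\in\mathcal M$. In particular, it is optimal if $P$ attains its maximum over $\mathcal S$ at every point of $\operatorname{supp}\mu_0$.*

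*Proof.* By Fubini's theorem, $L_\nu(y)=-\int e^{-\mu_0(B(y,t))}\nu(B(y,t))\,d\beta(t)$. The integrand vanishes for $t\ge R$. Taylor's theorem for $e^{-F}$ on $[0,b]$ now gives (2). Sufficiency of the optimality condition follows from the left inequality. Necessity follows from the right inequality, applied to $t\nu$ as $t\downarrow0$. The last assertion holds because $\eta L_\nu=-\int P\,d\nu$. ∎

Both $L_\nu$ and $N_\nu$ can be written through the kernel $\min(\tau,\tau')$. A factorization of this kernel thus decomposes both at once, whatever $\eta$ and $\mu_0$ may be.

**Theorem 2 (Factorization Principle).** *Let $\Gamma$ be a finite measure, and let $\varphi_\alpha:[0,R]\to[-1,1]$ be continuous functions, measurable in $\alpha$, such that*
$$\min(\tau,\tau')=\int\varphi_\alpha(\tau)\varphi_\alpha(\tau')\,\Gamma(d\alpha),\qquad\tau,\tau'\in[0,R].\tag{3}$$
*Then, for every $\eta$,*
$$\mathbb E\,\mathcal E_\eta(\hat\mu_n)\le C\Big(\varepsilon+\int\mathcal C_n(\mathcal U[\varphi_\alpha])\,\Gamma(d\alpha)\Big),$$
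*where $C$ depends only on $b$, $\beta'(0)$ and $\beta'(R)$.*

*Proof.* Let $\mu_0$ be optimal for $\eta$, and let $\nu=\hat\mu_n-\mu_0$. Lemma 3 gives
$$\eta L_\nu\ge0,\qquad\mathcal E_\eta(\hat\mu_n)\le\eta L_\nu+\bar\kappa\,\eta N_\nu,\qquad\eta_n(L_\nu+\kappa N_\nu)\le\varepsilon .$$
Since $\kappa\le\bar\kappa$, it follows that
$$\frac\kappa{2\bar\kappa}\,\mathcal E_\eta(\hat\mu_n)\le\eta L_\nu+\frac\kappa2\eta N_\nu\le\varepsilon+(\eta-\eta_n)(L_\nu+\kappa N_\nu)-\frac\kappa2\eta N_\nu.\tag{4}$$

Define a measure $\gamma_y$ on $(0,R]$ by $\gamma_y((t,R])=e^{-\mu_0(B(y,t))}\beta'(t)$ for $0\le t<R$. Its mass is at most $\beta'(0)$, and $\psi_y(0)-\psi_y(r)=\int\min(r,\tau)\,\gamma_y(d\tau)$ for $r\le R$. Because $\nu(\mathcal S)=0$, we also have $\nu(B(y,t))=-\int\mathbf 1\{t<\|x-y\|\}\,\nu(dx)$. Hence
$$L_\nu(y)=\iint\min(\|x-y\|,\tau)\,\gamma_y(d\tau)\,\nu(dx),$$
$$N_\nu(y)=\iint\min(\|x-y\|,\|x'-y\|)\,\nu(dx)\,\nu(dx').$$
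Put
$$u_\alpha(y)=\frac1{2b}\int\varphi_\alpha(\|x-y\|)\,\nu(dx),\qquad g_\alpha(y)=\int\varphi_\alpha\,d\gamma_y .$$
Then $u_\alpha\in\mathcal U[\varphi_\alpha]$. The function $g_\alpha$ does not depend on the sample, and $|g_\alpha|\le\beta'(0)$. By (3),
$$L_\nu=2b\int g_\alpha u_\alpha\,\Gamma(d\alpha),\qquad N_\nu=4b^2\int u_\alpha^2\,\Gamma(d\alpha).$$
With $\Phi_\alpha(y,u)=2bg_\alpha(y)u+4b^2\kappa u^2$, the right side of (4) is therefore at most
$$\varepsilon+\int\sup_{u\in\mathcal U[\varphi_\alpha]}\big\{(\eta-\eta_n)\Phi_\alpha(\cdot,u(\cdot))-2b^2\kappa\,\eta u^2\big\}\,\Gamma(d\alpha).$$
Take expectations and apply Lemma 1(a) with $K=2b\beta'(0)+8b^2\kappa$ and $\theta=2b^2\kappa$. ∎

## 5. Euclidean Travel

Let $\mathsf j(t)=\frac1{2\pi}\int_0^{2\pi}\cos(t\cos\vartheta)\,d\vartheta$ be the Bessel function of order zero. It satisfies $|\mathsf j(t)|+|\mathsf j'(t)|\le Ct^{-1/2}$. The kernel $\mathsf j(\lambda|x-y|)$ is an average of plane waves whose frequencies lie on a circle, so its approximate rank grows only linearly in $\lambda$. We therefore seek a factorization in which each $\varphi_\alpha$ involves only two Bessel frequencies.

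For $\xi\in\mathbb R^2$, define the smooth vector field
$$v_\tau(\xi)=\frac\xi{|\xi|^2}\big(1-\mathsf j(\tau|\xi|)\big).$$
The following identity is an instance of the difference-quotient formula for the $H^{1/2}$ seminorm.

**Lemma 4 (Bessel Factorization).** *For $\tau,\tau'\ge0$,*
$$\min(\tau,\tau')=\frac1{4\pi^2}\iint_{|\xi'|<|\xi|}\frac{(v_\tau(\xi)-v_\tau(\xi'))\cdot(v_{\tau'}(\xi)-v_{\tau'}(\xi'))}{|\xi-\xi'|^3}\,d\xi'\,d\xi .$$

*Proof.* We may assume $\tau,\tau'>0$. Let $G_\tau(x)=x|x|^{-2}\mathbf 1\{|x|<\tau\}$, the gradient of $\min(\log(|x|/\tau),0)$. Its divergence is $2\pi$ times the difference between $\delta_0$ and the uniform distribution on the circle of radius $\tau$. Hence $\int e^{-ix\cdot\xi}G_\tau(x)\,dx=-2\pi i\,v_\tau(\xi)$.

For $z\in\mathbb R^2$, the field $(e^{-iz\cdot x}-1)G_\tau(x)$ is bounded with compact support. Plancherel's theorem gives
$$\int(v_\tau(\xi+z)-v_\tau(\xi))\cdot(v_{\tau'}(\xi+z)-v_{\tau'}(\xi))\,d\xi=\int_{|x|<\min(\tau,\tau')}\frac{|e^{-iz\cdot x}-1|^2}{|x|^2}\,dx .$$
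Integrate against $|z|^{-3}dz$. Since $\int|e^{-iz\cdot x}-1|^2|z|^{-3}dz=4\pi|x|$, the right side becomes $8\pi^2\min(\tau,\tau')$. The left side converges absolutely, by the case $\tau=\tau'$ and Cauchy–Schwarz. Symmetry in $\xi$ and $\xi'=\xi+z$ completes the proof. ∎

For $|\xi'|<|\xi|$, write $\lambda=1+|\xi|$ and $h=|\xi-\xi'|$, and set
$$A(\xi,\xi')=\begin{cases}C_0\min(h,h^{1/2})\,\lambda^{-3/2},&h\le\lambda/4,\\ C_0\,(1+|\xi'|)^{-1},&h>\lambda/4.\end{cases}$$

**Lemma 5 (Envelope).** *For a suitable $C_0=C_0(R)$, we have $|v_\tau(\xi)-v_\tau(\xi')|\le A(\xi,\xi')$ for all $\tau\in[0,R]$. Moreover,*
$$A(\xi,\xi')\ge c\,h\lambda^{-2},\qquad\int_{|\xi'|<|\xi|}\frac{A(\xi,\xi')^2}{h^3}\,d\xi'\le C\,\frac{\log(2\lambda)}{\lambda^3}.\tag{5}$$

*Proof.* We have $v_\tau(\xi)=\tau v_1(\tau\xi)$, with $|v_1(\xi)|\le C(1+|\xi|)^{-1}$ and $|\nabla v_1(\xi)|\le C(1+|\xi|)^{-3/2}$. So for $\tau\le R$,
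$$|v_\tau(\xi)|\le C(1+|\xi|)^{-1},\qquad|\nabla v_\tau(\xi)|\le C\tau^{1/2}(1+|\xi|)^{-3/2}.$$
The first bound settles the case $h>\lambda/4$. If $h\le\lambda/4$, the second gives $|v_\tau(\xi)-v_\tau(\xi')|\le C\tau^{1/2}h\lambda^{-3/2}$. This suffices when $h\le1$ or $\tau h\le1$.

In the remaining case, $1<h\le\lambda/4$ and $\tau>1/h$. Then $|\xi'|\ge\lambda/2$, so
$$\Big|\frac\xi{|\xi|^2}-\frac{\xi'}{|\xi'|^2}\Big|=\frac h{|\xi||\xi'|}\le2h^{1/2}\lambda^{-3/2}.$$
Each of the two Bessel terms is at most $C\lambda^{-1}(\tau\lambda)^{-1/2}\le Ch^{1/2}\lambda^{-3/2}$. This proves the envelope bound.

The first inequality in (5) follows from $h\le2\lambda$ and $\lambda\ge1$. The integral in (5) is at most
$$C\lambda^{-3}\Big(\int_0^\lambda\min(1,1/h)\,dh+\int_{|\xi'|<\lambda}\frac{d\xi'}{(1+|\xi'|)^2}\Big)\le C\lambda^{-3}\log(2\lambda).\qquad∎$$

**Theorem 3 (Nearly Parametric Rate).** *For Euclidean travel and every $\eta$,*
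$$\mathbb E\,\mathcal E_\eta(\hat\mu_n)\le C\Big(\varepsilon+\frac{\log^2n}n\Big).$$

*Proof.* Let $\alpha=(\xi,\xi',i)$, with $|\xi'|<|\xi|$ and $i\in\{1,2\}$. Let $\varphi_\alpha(\tau)$ be the $i$th coordinate of $(v_\tau(\xi)-v_\tau(\xi'))/A(\xi,\xi')$. For each $i$, let $\Gamma$ have density $A^2/(4\pi^2h^3)$. By Lemmas 4 and 5, the hypotheses of Theorem 2 hold.

We next approximate $\mathcal U[\varphi_\alpha]$ by a linear space. Let $e_1,\dots,e_M$ be $M\ge2$ equally spaced unit vectors. For $|z|\le R$, put
$$\tilde v_z(\xi)=\frac\xi{|\xi|^2}\Big(1-\frac1M\sum_{m=1}^M\cos(|\xi|\,e_m\cdot z)\Big).$$
Averaging over the $e_m$ integrates trigonometric polynomials of degree less than $M$ exactly. Expanding the cosine therefore gives
$$v_{|z|}(\xi)-\tilde v_z(\xi)=\sum_{2k\ge M}\frac{a_k(z)}{(2k)!}\,|\xi|^{2k-2}\xi,\qquad|a_k(z)|\le R^{2k}.$$
On the disc of radius $\lambda$, this function has Lipschitz constant at most
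$$R^2\sum_{l\ge M-2}\frac{(R\lambda)^l}{l!}\le R^2\,2^{2-M}e^{2R\lambda}.$$
By the first inequality in (5), replacing $v_{|z|}$ by $\tilde v_z$ changes $\varphi_\alpha(|z|)$ by at most $C\lambda^22^{-M}e^{2R\lambda}$. This is at most $1/n$ for some $M\le C(\lambda+\log n)$.

Make this replacement with $z=x-y$. For every $x$, the resulting function of $y$ lies in the span of the $4M+1$ functions
$$1,\qquad\cos(r\,e_m\cdot y),\qquad\sin(r\,e_m\cdot y),\qquad r\in\{|\xi|,|\xi'|\},\quad1\le m\le M .$$
Lemma 1(b) now gives $\mathcal C_n(\mathcal U[\varphi_\alpha])\le C\min\{1,(\lambda+\log n)/n\}$. By (5) and polar coordinates in $\xi$,
$$\int\mathcal C_n(\mathcal U[\varphi_\alpha])\,\Gamma(d\alpha)\le C\int_1^\infty\min\Big\{1,\frac{\lambda+\log n}n\Big\}\frac{\log(2\lambda)}{\lambda^2}\,d\lambda\le C\,\frac{\log^2n}n .$$
Theorem 2 completes the proof. ∎

## 6. Polygonal Travel

For Manhattan travel, the useful identity is
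$$\sin(\lambda\|z\|_1)=\sin(\lambda|z_1|)\cos(\lambda z_2)+\cos(\lambda z_1)\sin(\lambda|z_2|).$$
Each term is nonsmooth in only one coordinate. So $\mathcal U[\sin(\lambda\,\cdot)]$ has the entropy of a class of univariate functions. The same happens for every polygonal norm.

**Theorem 4 (Polygonal Norms).** *If the unit ball of the norm is a polygon, then for every $\eta$,*
$$\mathbb E\,\mathcal E_\eta(\hat\mu_n)\le C(\varepsilon+n^{-4/5}).$$

*Proof.* Let $[c_j-d_j,c_j+d_j]$, $1\le j\le m$, be the edges of the dual unit ball. As $a$ travels once around its boundary, $a\cdot z$ moves monotonically from $-\|z\|$ to $\|z\|$ and back. Integrating $\cos(\lambda a\cdot z)\,|d(a\cdot z)|$ edge by edge gives
$$\sin(\lambda\|z\|)=\frac12\sum_{j=1}^m\sin(\lambda|d_j\cdot z|)\cos(\lambda c_j\cdot z),\qquad\lambda>0.$$
Put $z=x-y$ and expand the cosines. Every $u\in\mathcal U[\sin(\lambda\,\cdot)]$ becomes a sum of $2m$ terms of the form $p(d_j\cdot y)\cos(\lambda c_j\cdot y)$ or $p(d_j\cdot y)\sin(\lambda c_j\cdot y)$. In each term,
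$$p(t)=\int\sin(\lambda|t-t'|)\,\nu'(dt')$$
for a signed measure $\nu'$ of total variation at most one on a fixed bounded interval.

The function $t\mapsto\sin(\lambda|t-t'|)+\lambda^2t^2/2$ is convex. So on that interval, $p$ is a difference of two convex functions whose bounds and Lipschitz constants are at most $C(1+\lambda)^2$. Bronshtein's theorem with $d=1$, followed by Lemma 1(c), gives
$$H(\mathcal U[\sin(\lambda\,\cdot)],\delta)\le C(1+\lambda)\delta^{-1/2},\qquad\mathcal C_n(\mathcal U[\sin(\lambda\,\cdot)])\le C\Big(\frac{1+\lambda}n\Big)^{4/5}.$$
Now apply Theorem 2 with the Karhunen–Loève expansion
$$\min(\tau,\tau')=\sum_{k\ge1}\frac2{R\lambda_k^2}\sin(\lambda_k\tau)\sin(\lambda_k\tau'),\qquad\lambda_k=\frac{(k-\frac12)\pi}R .$$
The result follows because $\sum_k\lambda_k^{-2}(1+\lambda_k)^{4/5}<\infty$. ∎

The proofs of Theorems 1–4 are unchanged if $\mathcal M$ is replaced by a nonempty, convex, weakly closed subset. They therefore also cover cities of any compact shape, and measures that are uniform on area units as in [16].

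## 7. Does Manhattan Travel Need More Data?

It does. We first reduce lower bounds to showing that a fixed measure is suboptimal for every member of a family of perturbed demands. The perturbed problems need not be solved.

**Lemma 6 (Hypercube Bound).** *Let $\mu_0$ be optimal for $\eta_0$. Let $w_1,\dots,w_k$ be functions with disjoint supports such that $|w_j|\le1$, $\eta_0w_j=0$ and $\eta_0w_j^2\le v$. For $\sigma\in\{-1,1\}^k$, put $\eta_\sigma=(1+\sum_j\sigma_jw_j)\,\eta_0$. Then*
$$\mathcal E_n^*\ge\min_\sigma\mathcal E_{\eta_\sigma}(\mu_0)-2nkv^2 .$$

*Proof.* Draw $\sigma$ uniformly, and then draw the sample from $\eta_\sigma$. Let $\bar\sigma_j$ be the conditional mean of $\sigma_j$ given the sample, and let $\bar w=\sum_j\bar\sigma_jw_j$. For any procedure $\hat\mu$, put $u=\ell_{\hat\mu}-\ell_{\mu_0}$. Then $\mathcal E_{\eta_\sigma}(\hat\mu)=\mathcal E_{\eta_\sigma}(\mu_0)+\eta_\sigma u$. By Lemma 2,
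$$\mathbb E[\eta_\sigma u\mid Y_1,\dots,Y_n]=\eta_0u+\eta_0(\bar wu)\ge\tfrac14\eta_0u^2+\eta_0(\bar wu)\ge-\eta_0\bar w^2\ge-v\sum_j\bar\sigma_j^2 .$$

It remains to show that $\mathbb E\bar\sigma_j^2\le2nv$. By Jensen's inequality, we may also condition on the other signs. Let $p_\pm$ be the densities of the sample when $\sigma_j=\pm1$. By subadditivity of the squared Hellinger distance, the second moment of the conditional mean is
$$\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\int(\sqrt{p_+}-\sqrt{p_-})^2\le n\,\eta_0\big(\sqrt{1+w_j}-\sqrt{1-w_j}\big)^2\le2nv.\qquad∎$$

The two-point example of [18] now shows that Theorem 3 is sharp up to its logarithmic factor.

**Theorem 5 (Parametric Lower Bound).** *For every norm, $\mathcal E_n^*\ge c/n$.*

*Proof.* Take $y,y'\in\mathcal S$ at distance $R$, and let $\eta_0=\frac12(\delta_y+\delta_{y'})$ and $\mu_0=b\eta_0$. The function $\psi_y=\psi_{y'}$ is convex and decreasing. By the triangle inequality, $2P(x)\le\psi_y(0)+\psi_y(R)$, with equality at $y$ and $y'$. So $\mu_0$ is optimal by Lemma 3.

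Let $w_1(y)=a=-w_1(y')$, where $0<a\le\tanh(b/2)$. Moving mass $\operatorname{artanh}a$ to the likelier point shows that
$$\mathcal E_{\eta_\sigma}(\mu_0)\ge(\beta(R)-\beta(0))\,e^{-b/2}\big(1-\sqrt{1-a^2}\big)\ge ca^2 .$$
Lemma 6 gives $\mathcal E_n^*\ge ca^2-2na^4$. Take $a^2$ to be a small multiple of $1/n$. ∎

For Manhattan travel we need an optimal measure with a two-dimensional part. We construct one under the following condition.

**Condition (B).** The function $\beta$ is $C^4$ on $[0,\infty)$, its first four derivatives tend to zero at infinity, $\beta''(0)<0$, and
$$2\,\frac{\beta'''(0)}{\beta'(0)}-\frac{\beta''''(0)}{\beta''(0)}>0.\tag{6}$$

For exponential survival, $1-\beta(t)=ae^{-\gamma t}$, the left side of (6) equals $\gamma^2$. For logistic survival, $1-\beta(t)=(1+e^{a+\gamma t})^{-1}$ with $a>0$, put $q=\beta(0)(1-\beta(0))$. The left side is then $2\gamma^2(1-6q)-\gamma^2(1-12q)=\gamma^2$ again. Both families satisfy (B). The curve in [18] is the logistic one with $a=0.679$ and $\gamma=0.262$.

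**Lemma 7 (A Flat Influence Function).** *Assume (B) and Manhattan travel. There are $s>0$ and $D_0>2s$, depending only on $\beta$, with the following property. Let $Q=[0,s]^2$. For every $D\ge D_0$ and $b>0$, there are an incident distribution $\eta_0$ and an optimal measure $\mu_0$ for it such that:*

*(i) $\eta_0$ has a density $f_0\ge c$ on the interior of $Q$;*

*(ii) $\mu_0$ has a density at least $c$ on $[s/4,3s/4]^2$;*

*(iii) the potential $P$ is constant on $Q$;*

*(iv) the functions $\psi_y$, $y\in Q$, are uniformly bounded in $C^4[0,2s]$.*

The proof is in the Appendix. We now perturb this demand on thin vertical strips. The Manhattan distance to an incident has a kink along the entire vertical line through it. As a result, every strip calls for its own adjustment of the volunteer measure.

**Theorem 6 (Minimax Rate for Manhattan Travel).** *Assume (B) and Manhattan travel. For every $D\ge D_0$ and $b>0$,*
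$$c\,n^{-4/5}\le\mathcal E_n^*\le C\,n^{-4/5}.$$

*Proof.* The upper bound follows from Theorem 4. For the lower bound, take $\eta_0$ and $\mu_0$ from Lemma 7. Fix a nonzero $\zeta\in C_c^\infty(0,s/2)$ with $\int\zeta=0$. For a large integer $k$, put
$$\zeta_j(t)=\zeta\big(k(t-s/4)-(j-1)s/2\big),\qquad W=\sum_{j=1}^k\sigma_j\zeta_j .$$
The $\zeta_j$ are supported in disjoint subintervals of $[s/4,3s/4]$ of length $s/(2k)$. Also $|W|\le C$, $|W''|\le Ck^2$ and $\int W^2=\int\zeta^2$.

Let $w_j(y)=k^{-2}\zeta_j(y_1)/f_0(y)$ on the interior of $Q$, and $w_j=0$ elsewhere. For large $k$, the hypotheses of Lemma 6 hold with $v=Ck^{-5}$, and
$$\eta_\sigma=\eta_0+k^{-2}W(y_1)\mathbf 1_Q(y)\,dy .$$

Fix a smooth probability density $\chi$ supported in $[s/4,3s/4]$, and define
$$\nu(dx)=-\theta k^{-2}\,W''(x_1)\,\chi(x_2)\,dx .$$
This measure has total mass zero. By (ii), $\mu_0+\nu\in\mathcal M$ for $0<\theta\le\theta_0$, where $\theta_0$ does not depend on $k$ or $\sigma$. We estimate the two terms in (2).

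*The linear term.* For $y\in Q$ and $0\le r\le s$, two integrations by parts give
$$\int\psi_y(|x_1-y_1|+r)\,W''(x_1)\,dx_1=2\psi_y'(r)\,W(y_1)+\int\psi_y''(|x_1-y_1|+r)\,W(x_1)\,dx_1 .$$
The last integral is $O(1/k)$, because each $\zeta_j$ has integral zero and $\psi_y''$ is uniformly Lipschitz by (iv). Hence
$$L_\nu(y)=\theta k^{-2}\Big(2W(y_1)\int\psi_y'(|x_2-y_2|)\,\chi(x_2)\,dx_2+O(1/k)\Big).$$
Here $\psi_y'\le-e^{-b}\beta'(R)<0$. By (iii), $\eta_0L_\nu=-\int P\,d\nu=0$. So for large $k$,
$$\eta_\sigma L_\nu=k^{-2}\int_QW(y_1)L_\nu(y)\,dy\le-c\,\theta k^{-4}.$$

*The quadratic term.* For any $y\in\mathcal S$ and $t\ge0$, integration in $x_1$ gives
$$\nu(B(y,t))=-\theta k^{-2}\int_{y_2-t}^{y_2+t}\chi(x_2)\Big[W'\big(y_1+t-|x_2-y_2|\big)-W'\big(y_1-t+|x_2-y_2|\big)\Big]dx_2 .$$
Splitting at $x_2=y_2$ leaves four integrals of the form $\int\chi(x_2)W'(a\pm x_2)\,dx_2$ over intervals. By integration by parts, each is at most $\|W\|_\infty(2\|\chi\|_\infty+\int|\chi'|)$ in absolute value. Thus $N_\nu\le C\theta^2k^{-4}$ on $\mathcal S$.

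By (2), a fixed small $\theta$ now gives, for every $\sigma$,
$$\mathcal E_{\eta_\sigma}(\mu_0)\ge J_{\eta_\sigma}(\mu_0)-J_{\eta_\sigma}(\mu_0+\nu)\ge(c\theta-C\theta^2)k^{-4}\ge c'k^{-4}.$$
Lemma 6 yields $\mathcal E_n^*\ge c'k^{-4}-Cnk^{-9}$. Take $k=\lceil C'n^{1/5}\rceil$ with $C'$ large. ∎

## 8. Concluding Remarks

The minimax exponent of the emergency response problem is $1$ for Euclidean travel. Under the hypotheses of Theorem 6, it is $4/5$ for Manhattan travel. Sample-average approximation attains both exponents without smoothing or regularization. In particular, solving the sampled Manhattan problem on its grid, as suggested in [18], is minimax optimal in order.

Three points remain open. First, a factor $\log^2n$ separates the Euclidean bounds. Second, the constant in Theorem 2 grows like $e^{2b}$, so Theorems 3 and 4 describe large samples at a fixed volunteer mass. Theorem 1 is polynomial in $b$, and we do not know whether the sharp exponents hold with polynomial constants. Third, we have not determined the exponent for other norms. It lies between $2/3$ and $1$ in general, and between $4/5$ and $1$ for polygonal norms.

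## Appendix. Proof of Lemma 7

We prescribe $\mu_0$ and solve a linear equation for $\eta_0$. Throughout, $\|\cdot\|$ is the $L_1$ norm. Let $\psi=\beta(\infty)-\beta$ and $p_j=(-1)^j\psi^{(j)}(0)$. By (B), the numbers $p_0$, $p_1$, $p_2$ and $2p_3/p_1-p_4/p_2$ are positive.

**Step 1. An integral representation.** Let $0<s\le1$ and $I=[0,s]$, and let $\omega=\frac12(dz+\delta_0+\delta_s)$ on $I$. For $z\in I$, define
$$\Lambda_z\phi=\begin{cases}\phi-\phi'',&0<z<s,\\ \phi+\phi',&z\in\{0,s\}.\end{cases}$$
For $\phi\in C^2[0,s]$ and $x,y\in I$,
$$\phi(|x-y|)=-\phi'(0)\,e^{-|x-y|}+\int_Ie^{-|x-z|}\,(\Lambda_z\phi)(|z-y|)\,\omega(dz).\tag{7}$$
To see this for interior $y$, extend $u(x)=\phi(|x-y|)$ by $u(0)e^x$ for $x<0$ and by $u(s)e^{s-x}$ for $x>s$. Then (7) is the identity $u=\frac12e^{-|\cdot|}*(u-u'')$, with $u''$ taken in the sense of distributions. The cases $y\in\{0,s\}$ follow by continuity.

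Write $\Omega=\omega\otimes\omega$. Taking $\phi=1$ in (7) gives
$$\int_Qe^{-\|x-z\|}\,\Omega(dz)=1,\qquad x\in Q.\tag{8}$$

Let $X$ be the space of bounded Borel functions on $Q$, with the supremum norm. Let $\phi=(\phi_y)_{y\in Q}$ be a bounded measurable family in $C^4[0,2s]$. Applying (7) in each coordinate and using Fubini's theorem, we obtain
$$\int_Q\phi_y(\|x-y\|)\,f(y)\,\Omega(dy)=\int_Qe^{-\|x-z\|}\,(T_\phi f)(z)\,\Omega(dz),\qquad x\in Q,\ f\in X,\tag{9}$$
where
$$\begin{aligned}T_\phi f(z)={}&\phi_z''(0)f(z)-\int_I\big(\Lambda_{z_1}\phi'_{(y_1,z_2)}\big)(|z_1-y_1|)\,f(y_1,z_2)\,\omega(dy_1)\\&-\int_I\big(\Lambda_{z_2}\phi'_{(z_1,y_2)}\big)(|z_2-y_2|)\,f(z_1,y_2)\,\omega(dy_2)\\&+\int_Q\big(\Lambda_{z_1}\Lambda_{z_2}\phi_y\big)(\|z-y\|)\,f(y)\,\Omega(dy).\end{aligned}$$
The operator $T_\phi$ is linear in $\phi$, and its norm on $X$ is at most $C\sup_y\|\phi_y\|_{C^4}$. We identify a single function with the corresponding constant family.

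**Step 2. For small $s$, the operator $T_\psi$ is invertible and $\inf T_\psi^{-1}1>0$.** Let $\Pi_i$ average a function over the two values $0$ and $s$ of its $i$th argument. As $s\to0$, the operator norm of $T_\psi-T_0$ tends to zero, where
$$T_0f=p_2f+a(z_1)\,\Pi_1f+a(z_2)\,\Pi_2f+\tilde a(z)\,\Pi_1\Pi_2f .$$
Here $a=p_1-p_2$ at the endpoints of $I$, $a=p_1-p_3$ in its interior, and
$$\tilde a=\begin{cases}p_0-2p_1+p_2&\text{at the corners of }Q,\\ p_0-p_1-p_2+p_3&\text{on its open edges},\\ p_0-2p_2+p_4&\text{in its interior}.\end{cases}$$
Direct substitution shows the following.

- $\Pi_1\Pi_2(T_0-p_0)=0$.
- If $\Pi_1\Pi_2f=0$, then $\Pi_i(T_0-p_1)f=0$ for $i=1,2$.
- If $\Pi_1f=\Pi_2f=0$, then $(T_0-p_2)f=0$.

Hence $(T_0-p_2)(T_0-p_1)(T_0-p_0)=0$. So $T_0$ is invertible, and its inverse is bounded independently of $s$.

Another substitution shows that $T_0^{-1}1$ takes the values
$$\frac1{p_0},\qquad\frac{p_2}{p_0p_1},\qquad\frac1{p_0}\Big(\frac{2p_3}{p_1}-\frac{p_4}{p_2}\Big)$$
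at the corners, on the open edges and in the interior, respectively. All three are positive and independent of $s$. The claim follows by a Neumann series. We fix such an $s$.

**Step 3. The measures.** Fix a smooth probability density $\rho$ that is compactly supported in the interior of $Q$ and positive on $[s/4,3s/4]^2$. We also write $\rho$ for the corresponding measure. For $D>2s$ and $0<m\le\min(1,b)$, put $y^\circ=(D,D)$ and
$$\mu_0=m\rho+(b-m)\,\delta_{y^\circ}.$$
This gives (ii).

For $y\in Q$ and $t\le2s$, we have $\psi_y'(t)=-e^{-m\rho(B(y,t))}\beta'(t)$. The function
$$t\mapsto\rho(B(y,t))=t^2\int_{B(0,1)}\rho(y+tz)\,dz$$
is smooth, with derivatives on $[0,2s]$ bounded uniformly in $y$. Also $0\le\psi-\psi_y\le m+\psi(2D-2s)$. Therefore
$$\sup_{y\in Q}\|\psi_y-\psi\|_{C^4[0,2s]}\to0\qquad\text{as }m\to0,\ D\to\infty,\tag{10}$$
uniformly in $b$. The same estimates give (iv).

Next let
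$$\tilde\psi(r)=e^{b-m}\psi_{y^\circ}(r)=\int_r^\infty e^{-m\rho(B(y^\circ,t))}\,d\beta(t).$$
Put $\bar y=(s,s)$ and $\phi(r)=\tilde\psi(2D-2s+r)$. For $x\in Q$, we have $\tilde\psi(\|x-y^\circ\|)=\phi(\|x-\bar y\|)$. Since $\Omega(\{\bar y\})=\frac14$, equation (9) gives
$$\tilde\psi(\|x-y^\circ\|)=\int_Qe^{-\|x-z\|}g(z)\,\Omega(dz),\qquad g=T_\phi(4\cdot\mathbf 1_{\{\bar y\}}).\tag{11}$$
We have $0\le\phi\le\psi(2D-2s)$ and $\phi'(r)=-e^{-m\rho(B(\bar y,r))}\beta'(2D-2s+r)$. By (B), $\|g\|_\infty\to0$ as $D\to\infty$, uniformly in $m$ and $b$.

We look for an unnormalized incident measure of the form $f\Omega+\lambda e^{b-m}\delta_{y^\circ}$. Its potential is
$$P(x)=\int_Q\psi_y(\|x-y\|)\,f(y)\,\Omega(dy)+\lambda\,\tilde\psi(\|x-y^\circ\|).$$
By (8), (9) and (11), $P=1$ on $Q\cup\{y^\circ\}$ provided that
$$T_{(\psi_y)}f+\lambda g=1,\qquad\int_Q\psi_y(\|y^\circ-y\|)\,f(y)\,\Omega(dy)+\lambda\,\tilde\psi(0)=1.\tag{12}$$

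Let $m\to0$ and $D\to\infty$. We have $\psi_y(\|y^\circ-y\|)\le\psi(2D-2s)\to0$ and $\tilde\psi(0)\to p_0$. Together with (10), this shows that the operator on $X\times\mathbb R$ in (12) converges in norm to $(f,\lambda)\mapsto(T_\psi f,p_0\lambda)$, uniformly in $b$.

By Step 2, there are $m_0\in(0,1]$ and $D_0$, depending only on $\beta$, such that (12) is solvable whenever $m\le m_0$ and $D\ge D_0$. Moreover, $f$ and $\lambda$ are then bounded above and below by positive constants depending only on $\beta$. Take $m=\min(m_0,b)$.

**Step 4. Optimality.** It remains to show that $P\le1$ on $\mathcal S$. For every $y\in Q\cup\{y^\circ\}$, the function $x_i\mapsto|x_i-y_i|$ is affine on $[s,D]$. Each $\psi_y$ is convex, so $P$ is convex in each coordinate separately on $[s,D]$. Its maximum over $\mathcal S$ is therefore attained on $(I\cup\{D\})^2$.

On $Q\cup\{y^\circ\}$ we have $P=1$. Points of $I\times\{D\}$ and $\{D\}\times I$ are at distance at least $D-s$ from $Q\cup\{y^\circ\}$. At these points,
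$$P\le\big(\|f\|_\infty\,\Omega(Q)+\lambda\big)\,\psi(D-s)<1,$$
after increasing $D_0$ by an amount depending only on $\beta$.

Normalize the incident measure to obtain $\eta_0$. Then (i) and (iii) hold, and $\mu_0$ is optimal for $\eta_0$ by Lemma 3. ∎
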